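\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\ox{\bar x}
\def\emp{\emptyset}
\def\h{\hfill\square}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

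\begin{document}
\begin{center}
{\bf Quasi-Regularity of Convex Sets without Completeness\\ and Weakly Compactly Generated Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} A closed convex subset of a Hilbert space is quasi-regular if it is sequentially normally compact and has nonempty intrinsic relative interior. We ask whether this theorem survives when a Banach space $Z$ is replaced by a dense hyperplane. If $Z$ is weakly compactly generated, then it fails in every dense hyperplane. If $Z$ is not weakly compactly generated and has density at most the continuum, then it holds in some dense hyperplane. The same dichotomy governs the corresponding Fenchel-Rockafellar theorem and the Bishop-Phelps theorem on the density of support points. The main tool is a criterion for weak compactness: the proper support points of a bounded closed convex set that is not weakly compact contain a linearly independent Cantor set.}

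\section{Introduction}

Qualification conditions based on the quasi-relative interior are easy to check in infinite dimensions, but on their own they do not ensure duality. Cuong, Mordukhovich, Nam, and Sandine \cite{CMNS} obtained the Fenchel-Rockafellar equality
\begin{equation}\label{FR}
\inf\{f(x)-g(x)\;|\;x\in X\}=\sup\{g_*(x^*)-f^*(x^*)\;|\;x^*\in X^*\}
\end{equation}
by combining such a condition with the {\em quasi-regularity} of certain convex sets. Their duality theorem requires no completeness of $X$. To verify quasi-regularity they use the sequential normal compactness (SNC) property. This property is defined in every normed space, but the resulting criterion is proved in Hilbert spaces; see \cite[Theorem~2.18]{CMNS} and \cite[Theorem~3.8]{CMN}. Completeness enters the proof through the Br{\o}ndsted-Rockafellar theorem.

We ask whether the criterion withstands the smallest possible loss of completeness, namely the passage from a Banach space to a dense hyperplane. Consider the following properties of a normed space $X$.
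\begin{itemize}
\item[(Q)] Every closed convex set $\Omega\subset X$ that has nonempty intrinsic relative interior and is SNC at each of its points is quasi-regular.
\item[(F)] Equality \eqref{FR} holds, and its supremum is attained, whenever $f$ is proper, convex, and lower semicontinuous, $\epi(f)$ is SNC at each of its points, $g$ is proper and concave, and $\qri(\dom(f))\cap\qri(\dom(g))\ne\emp$.
\item[(S)] The support points of every closed convex subset of $X$ are dense in its boundary.
\end{itemize}
Property (Q) is the conclusion of \cite[Theorem~2.18]{CMNS}, property (F) is a stronger form of \cite[Corollary~4.7]{CMNS}, and (S) is the support point theorem of Bishop and Phelps \cite{BP}. Every Banach space has all three; see Section~2.

The closest earlier work concerns (S). Closed convex sets without support points were constructed by Klee \cite{Klee} and by Borwein and Tingley \cite{BT}. Answering questions of these authors, Fonf \cite{Fonf94} proved that every incomplete {\em separable} normed space contains a bounded closed convex set without support points; see also \cite{Fonf93} for absorbing sets. Dense subspaces of nonseparable spaces are known to be much more diverse \cite{HR}. The size and connectedness of the set of support points in Banach spaces were studied by De Bernardi and Vesel\'y \cite{DV}.

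Our main result, Theorem~\ref{main}, shows that the answer is decided by weak compactness.
\begin{quote}
{\em An infinite-dimensional Banach space of density at most the continuum has a dense hyperplane with one, or equivalently with all, of the properties {\rm(Q)}, {\rm(F)}, {\rm(S)} if and only if it is not weakly compactly generated.}
\end{quote}
The ``only if'' part holds in every density. Thus the criterion of \cite{CMNS} fails in each dense hyperplane of each Hilbert space, while it holds in a suitable dense hyperplane of $\ell^\infty$. In terms of support points, Fonf's theorem extends to a large class of nonseparable spaces, and it fails for some hyperplanes. No axioms beyond ZFC are used.

Section~2 derives (Q), (F), and (S) from a single density property. In Section~3 we construct supportless SNC sets in dense subspaces of weakly compactly generated spaces. Section~4 contains the criterion for weak compactness, which also characterizes weakly compactly generated spaces of arbitrary density. In Section~5 we construct the hyperplanes and prove the main theorem. All spaces are real.

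\section{Sequential Normal Compactness in Normed Spaces}

In this section we fix notation and isolate the consequence of completeness that lies behind (Q), (F), and (S). Let $\Omega$ be a convex subset of a normed space $X$. Its {\em relative interior} $\ri(\Omega)$ is its interior in its closed affine hull. A point $x\in\Omega$ lies in the {\em intrinsic relative interior} $\iri(\Omega)$ if $\cone(\Omega-x)$ is a subspace, and in the {\em quasi-relative interior} $\qri(\Omega)$ if the closure of this cone is a subspace. One always has $\ri(\Omega)\subset\iri(\Omega)\subset\qri(\Omega)$, and $\Omega$ is {\em quasi-regular} if $\iri(\Omega)=\qri(\Omega)$. The {\em normal cone} at $x\in\Omega$ is
\[
N(x;\Omega):=\{x^*\in X^*\;|\;\la x^*,y-x\ra\le0\ \mbox{ for all }y\in\Omega\}.
\]
By \cite[Proposition~2.8]{BL}, we have $x\in\qri(\Omega)$ exactly when $N(x;\Omega)$ is a subspace, that is, when all its elements are constant on $\Omega$. The points of $\Omega\setminus\qri(\Omega)$ are the {\em proper support points}, and $x$ is a {\em support point} if $N(x;\Omega)\ne\{0\}$. The set $\Omega$ is {\em SNC} at $\ox\in\Omega$ if
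\[
\big[x_k\in\Omega,\ x_k\to\ox,\ x_k^*\in N(x_k;\Omega),\ x_k^*\xrightarrow{w^*}0\big]\Longrightarrow\|x_k^*\|\to0.
\]
The conjugates in \eqref{FR} are $f^*(x^*):=\sup_x\{\la x^*,x\ra-f(x)\}$ and $g_*(x^*):=\inf_x\{\la x^*,x\ra-g(x)\}$.

If $X$ is a dense subspace of a Banach space $Z$, we identify $X^*$ with $Z^*$. If $\Omega$ is closed in $X$ and $C$ is its closure in $Z$, then
\begin{equation}\label{trace}
\Omega=C\cap X\quad\mbox{and}\quad N(x;\Omega)=N(x;C)\ \mbox{ for all }x\in\Omega.
\end{equation}
A {\em hyperplane} is a linear subspace of codimension one. A Banach space $Z$ is {\em weakly compactly generated} (WCG) if it is the closed span of a weakly compact set. We write $\dens(Z)$ for the least cardinality of a dense subset of $Z$, and $\mathfrak c$ for the continuum.

We use the following classical theorems for a Banach space $Z$ and a closed convex set $C\subset Z$.
\begin{itemize}
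\item {\em Bishop-Phelps} \cite{BP}: $Z$ has property (S).
\item {\em Br{\o}ndsted-Rockafellar} \cite{BR}: if $y\in C$, $u^*\in Z^*$, $\ve,\lambda>0$, and $\sup_Cu^*\le\la u^*,y\ra+\ve$, then there are $x\in C$ and $x^*\in N(x;C)$ with $\|x-y\|\le\ve/\lambda$ and $\|x^*-u^*\|\le\lambda$.
\item {\em Josefson-Nissenzweig} \cite[Chapter~XII]{D}: if $\dim Z=\infty$, then the unit sphere of $Z^*$ contains a weak$^*$ null sequence.
\end{itemize}

We say that a normed space $X$ has property (P) if
\begin{equation*}
\Omega\setminus\ri(\Omega)\subset\overline{\Omega\setminus\qri(\Omega)}\tag{P}
\end{equation*}
for every closed convex set $\Omega\subset X$ whose closed affine hull has finite codimension. Banach spaces have (P), as one sees by applying the Bishop-Phelps theorem in that hull. The next two propositions adapt standard Banach space arguments; compare \cite{BLM}, \cite[Theorem~1.21]{M}, and \cite{Z}.

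\begin{Proposition}\label{snc} Let $X$ be a normed space with property {\rm(P)}. If a closed convex set $\Omega\subset X$ is SNC at $\ox\in\qri(\Omega)$, then its closed affine hull has finite codimension and $\ox\in\ri(\Omega)$. Moreover, $X$ has properties {\rm(Q)} and {\rm(S)}.
\end{Proposition}
{\bf Proof.} We may assume that $\ox=0$. Let $L$ be the closed span of $\Omega$, so that $N(0;\Omega)=L^\perp$. If $X/L$ were infinite-dimensional, the Josefson-Nissenzweig theorem for its completion would give a weak$^*$ null sequence of unit vectors in $L^\perp$, contrary to the SNC property. Thus $L$ has finite codimension, and there is a bounded projection $Q$ of $X$ onto $L$.

Suppose that $0\notin\ri(\Omega)$. By (P) there are $x_k\to0$ in $\Omega$ and $x_k^*\in N(x_k;\Omega)$ that do not vanish on $L$. Composing with $Q$ and normalizing, we may assume that $\|x_k^*\|=1$ and that $x_k^*$ vanishes on $\ker Q$. Every weak$^*$ cluster point of $\{x_k^*\}$ then vanishes on $\ker Q$ and belongs to $N(0;\Omega)=L^\perp$, so it is zero. By weak$^*$ compactness of the dual ball, $x_k^*\xrightarrow{w^*}0$. This contradicts the SNC property and proves the first assertion, from which (Q) follows.

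If the affine hull of a closed convex set is dense, then (P) gives the density of support points in its boundary. If it is not dense, then every point of the set is a support point. This proves (S). $\h$

\begin{Proposition}\label{fenchel} Every normed space with property {\rm(P)} has property {\rm(F)}.
\end{Proposition}
{\bf Proof.} After translating $f$ and $g$, assume that $0\in\qri(\dom(f))\cap\qri(\dom(g))$. Put $\alpha:=f(0)+1$ and $\Omega:=\{x\;|\;f(x)\le\alpha\}$. Since $\cone(\Omega)=\cone(\dom(f))$, we have $0\in\qri(\Omega)$.

We claim that $\Omega$ is SNC at $0$. Otherwise there are $x_k\to0$ in $\Omega$ and weak$^*$ null unit vectors $x_k^*\in N(x_k;\Omega)$. Since $f(0)<\alpha$, the Lagrange multiplier rule for one convex inequality gives $\lambda_k\ge0$ such that
\[
\la x_k^*,x-x_k\ra\le\lambda_k\big(f(x)-\alpha\big)\ \mbox{ for all }x\in\dom(f).
\]
Thus $(x_k^*,-\lambda_k)\in N((x_k,\alpha);\epi(f))$. Taking $x=0$ yields $\lambda_k\le\|x_k\|\to0$, which contradicts the SNC property of $\epi(f)$ at $(0,\alpha)$. By Proposition~\ref{snc} there are a closed subspace $L\supset\dom(f)$ of finite codimension and $r>0$ such that $f(x)\le\alpha$ for all $x\in L$ with $\|x\|\le r$.

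Let $q\colon X\to X/L$ be the quotient map, $G:=\spn q(\dom(g))$, and $X_1:=q^{-1}(G)$. The convex function
\[
v(y):=\inf\{f(x+y)-g(x)\;|\;x\in X\}
\]
equals $+\infty$ outside $X_1$. The convex cone generated by $q(\dom(g))$ is dense in the finite-dimensional space $G$, and so it equals $G$. Hence there are $a_1,\ldots,a_m\in\dom(g)$ of norm at most $r/2$ such that $\co\{q(a_i)\}$ is a neighborhood of $0$ in $G$. For every sufficiently small $y\in X_1$ we can find $x\in\co\{a_i\}$ with $x+y\in L$ and $\|x+y\|\le r$. It follows that $v(y)\le\alpha-\min_ig(a_i)$ for such $y$.

The inequality ``$\ge$'' in \eqref{FR} always holds, which settles the case $v(0)=-\infty$. Otherwise $v|_{X_1}$ is finite and continuous at $0$, and so it has a subgradient there. Extending this subgradient to $x^*\in X^*$, we get
\[
f(u)-g(x)\ge v(0)+\la x^*,u-x\ra\ \mbox{ for all }u,x\in X.
\]
This means that $g_*(x^*)-f^*(x^*)\ge v(0)$, as required. $\h$

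\section{Supportless SNC Sets in Subspaces of WCG Spaces}

In this section $Z$ is an infinite-dimensional WCG Banach space. We construct an infinite-dimensional polytope whose support points remain finite combinations of its vertices when the vertices are perturbed. We then move all the vertices to one side of a dense hyperplane.

By the Amir-Lindenstrauss theorem (see \cite{AL} and \cite[Chapter~6]{HMVZ}), there is a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ in $Z\times Z^*$ such that $\spn\{e_\gamma\}$ is dense and $\{e_\gamma\}\cup\{0\}$ is weakly compact. We may assume that $\|e_\gamma\|\le1$. Every sequence of distinct elements of $E:=\{\pm e_\gamma\;|\;\gamma\in\Gamma\}$ is weakly null, and $|\Gamma|\le\dens(Z)$. For integers $k\ge1$ and $j\ge0$, put
\[
A(k,j):=\big\{k^{-1}(a_1+\cdots+a_j)\;\big|\;a_1,\ldots,a_j\in E\big\},\qquad A(k,0):=\{0\}.
\]
Call a sequence of integers $(k_n)_{n\ge1}$ {\em admissible} if $k_n\ge2^n$ and $k_n$ divides $k_{n+1}$ for all $n$. Given such a sequence, define
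\[
I:=\big\{(n,j,v)\;\big|\;n\ge1,\ 0\le j\le k_n^3,\ v\in A(k_n,j),\ \|v\|\le2^{-n}\big\},
\]
\[
K:=\overline{\co}\{v\;|\;(n,j,v)\in I\},\qquad\theta_{n,j}:=3-\frac{j}{k_n^3},\qquad\delta_n:=\frac1{10k_n^3}.
\]
The set $K$ is bounded and symmetric. It contains all the vectors $e_\gamma/k_1$, so its span is dense. Weights like $\theta_{n,j}$, which favor cluster points, are a familiar device in polyhedral renorming; see, e.g., \cite{FPST}.

\begin{Lemma}\label{polytope} For each $i=(n,j,v)\in I$, choose any $w_i\in\theta_{n,j}v+\delta_nK$, and let $C:=\overline{\co}\{w_i\;|\;i\in I\}$. Then $K\subset C\subset4K$, and every support point of $C$ is a convex combination of finitely many $w_i$.
\end{Lemma}
{\bf Proof.} Since $2\le\theta_{n,j}\le3$, we have $C\subset4K$. Take any nonzero $z^*\in Z^*$, normalize it so that $\sup_Kz^*=1$, and put $s:=\sup_Cz^*$. Then
\begin{equation}\label{error}
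|\la z^*,w_i\ra-\theta_{n,j}\la z^*,v\ra|\le\delta_n\ \mbox{ for }i=(n,j,v)\in I,
\end{equation}
and hence $s\ge19/10$. As $z^*$ is arbitrary, the separation theorem gives $K\subset C$.

We claim that, for some $\eta>0$, only finitely many $i$ satisfy $\la z^*,w_i\ra>s-\eta$. Otherwise there are distinct indices $i_m=(n_m,j_m,v_m)$ with $\la z^*,w_{i_m}\ra\to s$. Since $\|w_{i_m}\|\le3\cdot2^{-n_m}+\delta_{n_m}$ and $s>0$, the sequence $\{n_m\}$ is bounded. We may thus assume that $n_m=n$ and $j_m=j$ are constant, so that the vectors $v_m$ are distinct. Write
\[
v_m=k_n^{-1}(a_{1,m}+\cdots+a_{j,m}),\qquad a_{l,m}\in E.
\]
After passing to a subsequence, each sequence $\{a_{l,m}\}_m$ either is constant or has distinct terms, and the second case occurs for some $l$. Therefore $v_m$ converges weakly to some $v\in A(k_n,j')$ with $j'<j$. Since $\|v\|\le2^{-n}$, we have $(n,j',v)\in I$. With $t:=\la z^*,v\ra$, estimate \eqref{error} gives
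\[
\theta_{n,j'}t-\delta_n\le s\le\theta_{n,j}t+\delta_n.
\]
The second inequality yields $t\ge3/5$. The two together then yield $t/k_n^3\le2\delta_n$, that is, $t\le1/5$. This contradiction proves the claim.

Consequently $J:=\{i\;|\;\la z^*,w_i\ra=s\}$ is finite and nonempty, and $\sup_{i\notin J}\la z^*,w_i\ra<s$. Let $x\in C$ satisfy $\la z^*,x\ra=s$, and take convex combinations of the $w_i$ converging to $x$. The total weight they put outside $J$ tends to zero. Since $C$ is bounded, $x\in\co\{w_i\;|\;i\in J\}$. $\h$

\medskip
Recall that the {\em bounding number} $\mathfrak b$ is the least cardinality of a family in $\N^\N$ whose members are not all eventually dominated by a single sequence. One has $\aleph_1\le\mathfrak b\le\mathfrak c$. In particular, the next lemma applies to all countable sets. Domination is used in a similar way in the theory of barrelled spaces \cite{SS}.

\begin{Lemma}\label{tame} Let $X$ be a dense subspace of $Z$, and let $D\subset Z$ with $|D|<\mathfrak b$. Then there is an admissible sequence for which $D\subset X+\delta K$ for every $\delta>0$.
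\end{Lemma}
{\bf Proof.} For $z\in Z$ and $\ve>0$ there is an integer $k(z,\ve)$ with the following property: for each $k\ge k(z,\ve)$, the vector $z$ lies within $\ve$ of an element of some $A(k,j)$ with $j\le k^2/2$. Indeed, approximate $z$ by a finite sum $\sum t_\gamma e_\gamma$ and round each $t_\gamma$ toward zero to a multiple of $1/k$. This uses at most $k\sum|t_\gamma|$ elements of $E$.

For $z\in D$ and $m\ge1$, choose $r_{z,m}\in z+X$ with $\|r_{z,m}\|\le8^{-m}$. Since $|D|<\mathfrak b$, there is an admissible sequence such that, for each $z\in D$ and some $n_z\ge3$,
\[
k_n\ge\max_{m\le n}k(r_{z,m},8^{-n})\ \mbox{ for all }n\ge n_z.
\]
Fix $z\in D$ and $m\ge n_z$. Put $y_m:=0$, and for $n>m$ choose $y_n\in A(k_n,j_n)$ with $j_n\le k_n^2/2$ and $\|r_{z,m}-y_n\|\le8^{-n}$. Since $A(k,j)\subset A(kl,jl)$ and $k_{n-1}$ divides $k_n$, the difference $y_n-y_{n-1}$ lies in some $A(k_n,j)$ with $j\le k_n^2$. Hence $v_n:=2^n(y_n-y_{n-1})$ lies in $A(k_n,2^nj)$, where $2^nj\le k_n^3$. Also $\|v_n\|\le9\cdot4^{-n}\le2^{-n}$ because $n\ge4$. Thus $v_n\in K$ and
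\[
r_{z,m}=\sum_{n>m}2^{-n}v_n\in2^{-m}K.
\]
This shows that $z\in X+2^{-m}K$ for all large $m$. $\h$

\medskip
We can now prove the main result of this section. For separable $Z$, the existence of a bounded closed convex set without support points is Fonf's theorem \cite{Fonf94}.

\begin{Theorem}\label{wcg} Let $X$ be a proper dense subspace of a WCG Banach space $Z$. Suppose that $\dim(Z/X)<\mathfrak b$ or $\dens(Z)<\mathfrak b$. Then the following assertions hold.
\begin{enumerate}
\item There is a bounded closed convex set $\Omega\subset X$ with $0\in\iri(\Omega)$ that has no support points. It is SNC at each point and is not quasi-regular.
\item There is a proper lower semicontinuous convex function $f$ on $X$ such that $\epi(f)$ is SNC at each point, $0\in\iri(\dom(f))$, and $f$ has no subgradient at any point.
\item The space $X$ has none of the properties {\rm(Q)}, {\rm(F)}, {\rm(S)}.
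\end{enumerate}
\end{Theorem}
{\bf Proof.} (a) Fix $z_0\in Z\setminus X$ and a linear functional $\varphi$ on $Z$ with $\varphi|_X=0$ and $\varphi(z_0)=1$. Under either hypothesis there is a set $D\ni z_0$ such that $|D|<\mathfrak b$ and $E\subset X+\spn(D)$. Choose $(k_n)$ by Lemma~\ref{tame}. Since $K$ is convex and symmetric,
\[
\widetilde X:=\bigcap_{\delta>0}(X+\delta K)
\]
is a linear subspace. It contains $X$ and $D$, and hence $E$. For each $\delta>0$ the set $\delta K$ meets $z_0+X\subset\widetilde X$, on which $\varphi=1$. By scaling, $\varphi$ is unbounded above on every set $\delta K\cap\widetilde X$. For each $i=(n,j,v)\in I$ we can therefore choose
\[
w_i\in(\theta_{n,j}v+\delta_nK)\cap\widetilde X\quad\mbox{with}\quad\varphi(w_i)>0.
\]
Let $C$ be the set from Lemma~\ref{polytope}, and put $\Omega:=C\cap X$.

For $t\in(0,1)$ we have $(1-t)w_i\in X+tK$, so $X$ meets $(1-t)w_i+tK\subset C$. Letting $t\downarrow0$ shows that $w_i$ lies in the closure of $\Omega$ in $Z$. Thus this closure is $C$. By Lemma~\ref{polytope}, $\varphi$ is positive at every support point of $C$. Since $\varphi$ vanishes on $X$, it follows from \eqref{trace} that $N(x;\Omega)=\{0\}$ for all $x\in\Omega$. Hence $\Omega$ is SNC at each point and $\qri(\Omega)=\Omega$.

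The inclusions $-\frac14\Omega\subset K\cap X\subset\Omega$ give $0\in\iri(\Omega)$. Take $0\ne x\in\Omega$ and let $\tau:=\max\{t\;|\;tx\in\Omega\}$. Then $\cone(\Omega-\tau x)$ contains $-x$ but not $x$. So $\tau x\notin\iri(\Omega)$, and $\Omega$ is not quasi-regular.

(b) Apply (a) to $X\times\R\subset Z\times\R$, and for the resulting set $\Omega$ define $f(x):=\min\{t\;|\;(x,t)\in\Omega\}$, with $\min\emp:=\infty$. Since $\Omega$ is bounded and closed, the convex set $\epi(f)=\Omega+(\{0\}\times[0,\infty))$ is closed. Any normal to $\epi(f)$ at $(x,t)$ has nonpositive last component. It is therefore a normal to $\Omega$ at $(x,f(x))$, and so it is zero. Thus $\epi(f)$ is SNC at each point and $f$ has no subgradients. The cone generated by $\dom(f)$ is the projection of the subspace $\cone(\Omega)$, which gives $0\in\iri(\dom(f))$.

(c) Properties (Q) and (S) fail by (a). For the function $f$ from (b), the directional derivative $f'(0;\cdot)$ is finite and sublinear on the subspace $\cone(\dom(f))$. By the Hahn-Banach theorem there is a linear functional $g$ on $X$ with $g\le f-f(0)$. It is discontinuous because $f$ has no subgradient at $0$, and hence $g_*\equiv-\infty$. The pair $(f,g)$ satisfies the hypotheses in (F), but the two sides of \eqref{FR} equal $f(0)$ and $-\infty$. $\h$

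\medskip
Property (F) fails here even if $g$ is required to be upper semicontinuous. Indeed, take $g(0):=0$ and $g:=-\infty$ elsewhere. A functional at which $g_*-f^*$ equals the primal value $f(0)$ would be a subgradient of $f$ at $0$.

\section{Cantor Sets of Support Points and Weak Compactness}

The preceding construction works because the polytope $C$ has few support points. In this section we show that this can happen only in the presence of weak compactness.

An {\em independent Cantor set} in a Banach space is a linearly independent subset homeomorphic to $\{0,1\}^\N$. Let $Z$ be a Banach space, and let $\pi\colon Z\to W$ be the quotient map by a closed subspace, possibly $\{0\}$. We call a Cantor set $P\subset Z$ {\em $\pi$-independent} if $\pi$ is injective on $P$ and $\pi(P)$ is linearly independent. In that case $\pi(P)$ is an independent Cantor set. The first lemma is a form of Mycielski's argument \cite{My}.

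\begin{Lemma}\label{scheme} Let $T\subset Z$ be such that $T\setminus\pi^{-1}(F)$ is dense in $T$ for every finite-dimensional subspace $F\subset W$. Then every open set $U$ meeting $T$ contains a $\pi$-independent Cantor subset of $\overline T$.
\end{Lemma}
{\bf Proof.} We construct open balls $U_s\subset U$ centered in $T$ and indexed by finite binary strings $s$. We require that $U_s$ has radius at most $2^{-|s|}$, that $\overline{U_{s0}}\cup\overline{U_{s1}}\subset U_s$, and that for each $n\ge1$ the family $(\pi x_s)_{|s|=n}$ is linearly independent whenever $x_s\in U_s$.

Start with any small ball $U_\emp\subset U$ centered in $T$. Given the balls of level $n$, choose successively two points in each $T\cap U_s$, so that the image of each new point lies outside the span of the images already chosen at this step. Linear independence of a finite family is an open condition, so sufficiently small balls around these points form the next level. The set $\bigcap_n\bigcup_{|s|=n}\overline{U_s}$ has the required properties. $\h$

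\medskip
The next theorem is our main tool. In its proof we push a normal to the edge of the normal cone and then pass to a nearby support point. An element of the bidual keeps the normals bounded when this step is repeated.

\begin{Theorem}\label{cantor} Let $C\subset Z$ be a closed convex set containing a bounded set $B$ such that $\pi(B)$ is not relatively weakly compact. Let $x_0\in C$, $x_0^*\in N(x_0;C)$, and $z_0\in Z$ satisfy $\la x_0^*,z_0\ra>0$. Then every neighborhood of $x_0$ contains a $\pi$-independent Cantor set $P\subset C$ such that each $x\in P$ has a normal $x^*\in N(x;C)$ with $\la x^*,z_0\ra>0$.
\end{Theorem}
{\bf Proof.} By scaling, assume that $\la x_0^*,z_0\ra>1$. The weak$^*$ closure of $\pi(B)$ in $W^{**}$ contains a point $w^{**}\notin W$. By compactness, $w^{**}=\pi^{**}z^{**}$ for some $z^{**}$ in the weak$^*$ closure of $B$ in $Z^{**}$. Note that
\begin{equation}\label{gap}
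\la z^{**},x^*\ra\le\la x^*,x\ra\ \mbox{ whenever }x\in C\mbox{ and }x^*\in N(x;C).
\end{equation}
Put $c:=\frac12\dist(w^{**},W)>0$ and define the norm continuous function
\[
\Phi(x,x^*):=c\|x^*\|+\la x^*,x\ra-\la z^{**},x^*\ra.
\]
Fix $R>\Phi(x_0,x_0^*)$, let
\[
M:=\big\{(x,x^*)\;\big|\;x\in C,\ x^*\in N(x;C),\ \la x^*,z_0\ra>1,\ \Phi(x,x^*)<R\big\},
\]
and let $T$ be the projection of $M$ to $Z$. Then $x_0\in T$.

By \eqref{gap} we have $\|x^*\|\le R/c$ for all $(x,x^*)\in M$. If $(x_k,x_k^*)\in M$ and $x_k\to x$, then $\{x_k^*\}$ has a weak$^*$ cluster point $x^*$, and this point satisfies $x^*\in N(x;C)$ and $\la x^*,z_0\ra\ge1$. Thus every point of $\overline T$ has a normal of the required kind. It remains to verify the hypothesis of Lemma~\ref{scheme}.

Fix $(x,x^*)\in M$ and a finite-dimensional subspace $F\subset W$. Enlarging $F$, assume that it contains $\pi x$ and $\pi z_0$. The restriction of $w^{**}$ to $F^\perp\subset W^*$ has norm $\dist(w^{**},F)\ge2c$. Composing a suitable element of $F^\perp$ with $\pi$, we obtain $h^*\in Z^*$ such that
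\[
\|h^*\|\le1,\qquad h^*=0\ \mbox{ on }\pi^{-1}(F),\qquad\la z^{**},h^*\ra\ge c.
\]
In particular $\la h^*,x\ra=\la h^*,z_0\ra=0$, and $\Phi(x,x^*+th^*)\le\Phi(x,x^*)$ for all $t\ge0$. The set of $t\ge0$ with $x^*+th^*\in N(x;C)$ contains $0$, is closed, and is bounded by \eqref{gap}. Let $t_0$ be its largest element and put $u^*:=x^*+t_0h^*$. Then $(x,u^*)\in M$.

Let $\delta>0$. Since $u^*+\delta h^*\notin N(x;C)$, there is $y\in C$ with $\la u^*+\delta h^*,y-x\ra>0$. Moving $y$ along the segment toward $x$, we may assume that $\|y-x\|\le\delta$. For $d:=\la h^*,y\ra=\la h^*,y-x\ra$ we get
\[
0\le\sup_Cu^*-\la u^*,y\ra=\la u^*,x-y\ra<\delta d,
\]
so that $0<d\le\delta$. The Br{\o}ndsted-Rockafellar theorem with $\ve=\delta d$ and $\lambda=2\delta$ gives $x_\delta\in C$ and $x_\delta^*\in N(x_\delta;C)$ with
\[
\|x_\delta-y\|\le d/2\quad\mbox{and}\quad\|x_\delta^*-u^*\|\le2\delta.
\]
Then $\la h^*,x_\delta\ra\ge d/2>0$, and hence $\pi x_\delta\notin F$. Moreover, $(x_\delta,x_\delta^*)\to(x,u^*)$ in norm as $\delta\downarrow0$. Since the inequalities defining $M$ are strict, $(x_\delta,x_\delta^*)\in M$ for small $\delta$. Therefore $x$ is a limit of points of $T\setminus\pi^{-1}(F)$, and Lemma~\ref{scheme} applies. $\h$

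\medskip
Taking $\pi$ to be the identity leads to two consequences that hold in every density.

\begin{Corollary}\label{char} Let $Z$ be an infinite-dimensional Banach space.
\begin{enumerate}
\item If the proper support points of a closed convex set $C\subset Z$ form a nonempty set containing no independent Cantor set, then every bounded subset of $C$ is relatively weakly compact.
\item $Z$ is WCG if and only if it contains a closed convex set $C\ne Z$ with dense affine hull whose support points contain no independent Cantor set.
\end{enumerate}
\end{Corollary}
{\bf Proof.} (a) At a proper support point there is a normal that is positive at some $z_0\in C-C$. Any normal that is positive at $z_0$ is nonconstant on $C$. The assertion thus follows from Theorem~\ref{cantor}.

(b) Suppose that such a set $C$ exists. It has a support point by the Bishop-Phelps theorem, and all its support points are proper. By (a), the intersection of $C$ with a closed ball centered in $C$ is weakly compact. This intersection has the same affine hull as $C$, so $Z$ is WCG.

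Conversely, let $Z$ be WCG and apply Lemma~\ref{polytope} with $k_n=2^n$ and $w_i=\theta_{n,j}v$. All support points of the resulting set lie in $\spn\{e_\gamma\}$. On a separable subset of this span, all but countably many $e_\gamma^*$ vanish. Such a subset spans a space of countable dimension, so it is not an independent Cantor set. $\h$

\medskip
A bounded closed convex set with more than one point has proper support points, by the Bishop-Phelps theorem in its closed affine hull. Hence (a) contains the criterion stated in the abstract.

\section{Quasi-Regularity and Fenchel-Rockafellar Theorem in Dense Hyperplanes}

In this section we construct dense hyperplanes that meet all the Cantor sets supplied by Theorem~\ref{cantor}. The construction is the classical one of Bernstein sets and Burstin bases; see, e.g., \cite[Chapter~11]{K}.

\begin{Lemma}\label{bernstein} Every infinite-dimensional Banach space $W$ with $\dens(W)\le\mathfrak c$ has a dense hyperplane that meets every independent Cantor set in $W$.
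\end{Lemma}
{\bf Proof.} We have $|W|=\mathfrak c$, and every compact subset of $W$ is the closure of a countable set. So the independent Cantor sets can be listed as $(P_\alpha)_{\alpha<\mathfrak c}$. Fix $0\ne e\in W$. Since each $P_\alpha$ spans a space of dimension $\mathfrak c$, we can choose recursively
\[
p_\alpha\in P_\alpha\setminus\spn\big(\{e\}\cup\{p_\beta\;|\;\beta<\alpha\}\big).
\]
The vectors $e$ and $p_\alpha$, $\alpha<\mathfrak c$, are linearly independent. Hence there is a linear functional that equals $1$ at $e$ and vanishes at every $p_\alpha$. Its kernel meets every $P_\alpha$. It is dense because, by Lemma~\ref{scheme} with $T=Z=W$, every nonempty open subset of $W$ contains some $P_\alpha$. $\h$

\begin{Theorem}\label{nonwcg} Suppose that a Banach space $Z$ has a quotient $W$ that is not WCG and satisfies $\dens(W)\le\mathfrak c$. Then $Z$ has a dense hyperplane with property {\rm(P)}, and hence with properties {\rm(Q)}, {\rm(F)}, and {\rm(S)}.
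\end{Theorem}
{\bf Proof.} Let $\pi\colon Z\to W$ be the quotient map, let $W_0$ be the hyperplane from Lemma~\ref{bernstein}, and put $X:=\pi^{-1}(W_0)$. Since $\pi$ is open and surjective, $X$ is a dense hyperplane of $Z$. It meets every $\pi$-independent Cantor set.

Let $\Omega\subset X$ be a closed convex set whose closed affine hull has finite codimension, and let $\ox\in\Omega\setminus\ri(\Omega)$. We may assume that $\ox=0$. Denote by $C$ and $L$ the closure and the closed span of $\Omega$ in $Z$. Then $L$ has finite codimension in $Z$, since $L^\perp=\Omega^\perp$ is finite-dimensional. The set $B:=\{x\in C\;|\;\|x\|\le1\}$ spans a dense subspace of $L$. Thus $\pi(B)$, together with finitely many vectors, spans a dense subspace of $W$. As $W$ is not WCG, $\pi(B)$ is not relatively weakly compact.

By \eqref{trace}, the point $0$ is not interior to $C$ in $L$. Let $U$ be an open neighborhood of $0$ in $Z$. The Bishop-Phelps theorem in $L$ and the Hahn-Banach theorem provide $x_0\in C\cap U$, $x_0^*\in N(x_0;C)$, and $z_0\in L$ with $\la x_0^*,z_0\ra>0$. Take the Cantor set $P\subset C\cap U$ from Theorem~\ref{cantor}, and pick $x\in P\cap X$. Then $x\in\Omega\cap U$, and some $x^*\in N(x;\Omega)$ is positive at $z_0$. Since $0\in\Omega$ and $z_0\in L$, this functional is not constant on $\Omega$. Hence $x\notin\qri(\Omega)$, which proves (P). The other properties follow from Propositions~\ref{snc} and~\ref{fenchel}. $\h$

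\medskip
Combining the two constructions gives the characterization announced in the introduction.

\begin{Theorem}\label{main} For an infinite-dimensional Banach space $Z$ with $\dens(Z)\le\mathfrak c$, the following assertions are equivalent.
\begin{enumerate}
\item $Z$ is not WCG.
\item Some dense hyperplane of $Z$ has property {\rm(Q)}.
\item Some dense hyperplane of $Z$ has property {\rm(F)}.
\item Some dense hyperplane of $Z$ has property {\rm(S)}.
\item Some dense hyperplane of $Z$ has all three properties.
\end{enumerate}
If $\dens(Z)<\mathfrak b$, then ``dense hyperplane'' may be replaced by ``proper dense subspace'' in {\rm(b)--(e)}.
\end{Theorem}
{\bf Proof.} Theorem~\ref{nonwcg} with $W=Z$ shows that (a) implies (e), and (e) implies (b), (c), and (d). Each of the latter implies (a) by Theorem~\ref{wcg}(c). That theorem applies to every dense hyperplane, and to every proper dense subspace when $\dens(Z)<\mathfrak b$. $\h$

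\medskip
We close with the consequences for familiar spaces.

\begin{Corollary} {\rm(a)} For separable normed spaces, and for inner product spaces of density less than $\mathfrak b$, each of {\rm(Q)}, {\rm(F)}, {\rm(S)} is equivalent to completeness.\\
{\rm(b)} No dense hyperplane of a reflexive Banach space has any of these properties.\\
{\rm(c)} The space $\ell^\infty$ and the spaces $\ell^1(\Gamma)$ with $\Gamma$ uncountable have dense hyperplanes with all three properties. In these incomplete spaces every nonempty bounded closed convex set has a support point.
\end{Corollary}
{\bf Proof.} Separable and reflexive Banach spaces are WCG, so (a) and (b) follow from Section~2 and Theorem~\ref{wcg}. The spaces $\ell^\infty$ and $\ell^1(\omega_1)$ are nonseparable and have density at most $\mathfrak c$. Their weakly compact subsets are separable, so they are not WCG. Since $\ell^1(\omega_1)$ is a quotient of $\ell^1(\Gamma)$, assertion (c) follows from Theorem~\ref{nonwcg}. $\h$

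\begin{Remark}{\rm The word ``some'' in Theorem~\ref{main} cannot be replaced by ``every''. Let $\pi\colon\ell^1(\omega_1)\to\ell^1$ be the coordinate quotient map, and let $\Omega$ be the set from Theorem~\ref{wcg}(a) in a dense hyperplane $X_0$ of $\ell^1$. Every normal to $\pi^{-1}(\Omega)$ vanishes on $\ker\pi$, so it comes from a normal to $\Omega$ and is zero. Also $\iri(\pi^{-1}(\Omega))=\pi^{-1}(\iri(\Omega))$. Thus (Q) and (S) fail in the dense hyperplane $\pi^{-1}(X_0)$.

The bound $\dens(Z)\le\mathfrak c$ in Theorem~\ref{main} is used only in Lemma~\ref{bernstein}. We do not know whether it can be removed.}
\end{Remark}

\end{document}
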